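# Fine-Grained Lower Bounds for Learning with Overparameterized Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Du, Hu, Li and Wang bounded the test loss of a wide two-layer ReLU network, trained to convergence by gradient descent, in terms of the measure $\sqrt{2y^\top(H^\infty)^{-1}y/n}$. They deduced that certain smooth functions are learnable under every non-degenerate input distribution. We determine how far these guarantees can be improved:

(i) A converse that holds for each target separately. For *every* Lipschitz target in high dimension, the worst-case test loss equals the worst-case value of the measure (capped at 1), up to logarithmic factors.

(ii) A formula for this common value. It is governed by how well the kernel approximates the target in the Hölder norm of order $1/2$.

(iii) The optimal dependence on the degree. For even $p$, the network needs $\tilde\Theta(\sqrt p/\epsilon^2)$ samples to learn $(\beta^\top x)^p$. The original analysis gives $p^2/\epsilon^2$, and the kernel's power series gives $p^{3/2}/\epsilon^2$.

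The lower bound works by converting the complexity of the target into a large spurious linear term in the trained network.

## 1 Introduction

Arora, Du, Hu, Li and Wang (2019), cited below as ADHLW, showed that the generalization of a wide two-layer ReLU network can be certified before training. If $H^\infty$ is the Gram matrix of the ReLU kernel on $n$ inputs and $y$ is the label vector, gradient descent (GD) finds a network whose test loss is at most about

$$\sqrt{2\,y^\top (H^\infty)^{-1}y\,/\,n}. \tag{1}$$

This gives a recipe for proving that a function $g$ is learnable: bound $y^\top(H^\infty)^{-1}y$ over all datasets labeled by $g$.

The recipe could be very wasteful. It treats the trained network as an arbitrary member of a ball, and (1) is known to be loose on particular distributions. Minimax lower bounds do not settle the matter, since they only show that *some* function in a class is hard.

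**Question 1.** *Is there a target that the network learns, under every input distribution, much faster than (1) can certify?*

A second issue is the cost of high degree. ADHLW charge a weight $p$ for a monomial $(\beta^\top x)^p$, and this weight decides which power series their theory covers.

**Question 2.** *What is the true cost of degree $p$, and how smooth must a learnable target be?*

**Our results.** We answer both questions for the architecture and training regime of ADHLW.

- In Section 4, we compute the largest value of (1) over datasets labeled by a given even Lipschitz function, up to one logarithmic factor. It is a trade-off between kernel norm and approximation error in the Hölder norm of order $1/2$.
- In Section 5, we prove our main result, a negative answer to Question 1 for all Lipschitz targets. From any one dataset on which (1) is large, we build a distribution, labeled by the same target, on which the test loss is nearly as large. The construction needs only $O(\log n)$ dimensions beyond the span of that dataset.
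- In Section 6, we answer Question 2. The weight $p$ can be lowered to $p^{1/4}$, up to a logarithm, and no smaller exponent is possible.

## 2 Related Work

**Upper bounds.** Allen-Zhu, Li and Liang (2019) and ADHLW proved that wide networks learn smooth functions. Agarwala et al. (2021) expressed the bound of ADHLW through the Taylor coefficients of the kernel. For the ReLU kernel this yields the weight $p^{3/4}$. Such arguments represent the target exactly. Ours leaves a small remainder to the high-degree part of the kernel, in the spirit of the implicit regularization studied by Liang and Rakhlin (2020).

**Lower bounds.** Lower bounds for kernel methods usually concern a class of targets (Kamath, Montasser and Srebro, 2020) or a specific input distribution (Ghorbani et al., 2021). Basri et al. (2019) observed that the bias-free ReLU kernel contains no odd functions other than linear ones, a fact we use throughout. Other work shows that generalization bounds can be far from the true loss (Belkin, Ma and Mandal, 2018; Bartlett and Long, 2021; Gastpar et al., 2024). Those results compare bound and loss on the same distribution, whereas we compare their worst cases for the same target. We know of no earlier target-by-target converse to (1).

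**Approximation theory and tools.** Trade-offs between kernel norm and $L^2$ error describe regularized kernel methods (Smale and Zhou, 2003). The closest precedents for our converse are the inverse theorems of Schaback and Wendland (2002), which infer smoothness from fast convergence of interpolants in a fixed dimension.

We borrow three ideas. The first is to represent Laplace kernels by random partitions (Rahimi and Recht, 2007; O'Reilly and Tran, 2022) and to compare them with the ReLU kernel through Taylor coefficients (Chen and Xu, 2021). The second is to bound transport costs along nested partitions (Charikar, 2002). The third is the Pythagorean growth of the interpolant's norm as points are added (see Liang and Recht, 2023).

## 3 Preliminaries and Overview of Results

**Notation.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge2$. The letters $c,C$ denote positive absolute constants, and $n$ is always larger than an absolute constant. Lipschitz constants $L$ refer to Euclidean distance and are taken to be at least 1. We write $\Lambda=\log(nL)$.

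### 3.1 Setting: Two-Layer Network Trained to Convergence

The network is $f_W(x)=m^{-1/2}\sum_{r\le m}a_r\max\{w_r^\top x,0\}$. The $a_r$ are fixed random signs, and $w_r(0)\sim\mathcal N(0,\kappa^2I)$. A sample $S$ consists of $n$ independent inputs from a distribution $\mathcal D$ on $\mathbb S$, with labels $y_i=g(x_i)$ given by a target $g:\mathbb S\to[-1,1]$. The first layer is trained on the squared loss for $K$ steps of GD with step size $\eta$. The test loss is

$$L_{\mathcal D}(f)=\mathbb E_{x\sim\mathcal D}\min\{1,|f(x)-g(x)|\}.$$

This is the largest loss allowed in Theorem 5.1 of ADHLW.

### 3.2 The ReLU Kernel and Its Even Part

With $t=x^\top x'$, the kernel is

$$H(x,x')=\frac t4+G(x,x'),\qquad G(x,x')=\frac{t\arcsin t}{2\pi}=\sum_{l\ge1}b_lt^{2l}, \tag{2}$$

where $2\pi b_l=\frac{(2l-3)!!}{(2l-2)!!\,(2l-1)}\asymp l^{-3/2}$. The reproducing kernel Hilbert space $\mathcal G$ of $G$ consists of even functions. The space $\mathcal H$ of $H$ consists of the functions $\theta^\top x+f(x)$ with $f\in\mathcal G$, and the squared norm is $4\|\theta\|^2+\|f\|_{\mathcal G}^2$.

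Let $\hat f_S$ be the interpolant of $S$ of least $\mathcal H$-norm. When $H^\infty=(H(x_i,x_j))_{i,j}$ is invertible, its squared norm is $y^\top(H^\infty)^{-1}y$. We compare

$$M_g(n)=\sup_{x_1,\dots,x_n}y^\top(H^\infty)^{-1}y\qquad\text{and}\qquad \mathrm{Err}_n(g)=\sup_{\mathcal D}\ \mathbb E\,L_{\mathcal D}(\hat f_S).$$

The first supremum is over inputs with $H^\infty$ invertible. The second is over distributions with a density on $\mathbb S$, all of which are non-degenerate in the sense of ADHLW.

The next proposition is essentially known (Jacot, Gabriel and Hongler, 2018; ADHLW), and Appendix A derives the form we need. By part (a), all our bounds on $\mathrm{Err}_n$ are bounds on trained networks.

**Proposition 3.1.** *(a) Let $\mathcal D$ have a density and let $\epsilon>0$. If $\eta$ and $\kappa$ are small enough, and then $m$ and $K$ are large enough, we have $\mathbb E|L_{\mathcal D}(f_{W(K)})-L_{\mathcal D}(\hat f_S)|\le\epsilon$.*

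*(b) $\mathrm{Err}_n(g)\le\sqrt{2M_g(n)/n}$.*

### 3.3 Overview of Our Results

**Theorem 3.2** (Informal version of Theorems 4.1 and 5.1). *For every Lipschitz target in high dimension, up to logarithmic factors,*

$$\mathrm{Err}_n(g)\approx\min\Big\{1,\sqrt{M_g(n)/n}\Big\}.$$

*If $g$ is even, then in every dimension*

$$\sqrt{M_g(n)/n}\approx\inf_{f\in\mathcal G}\Big\{\frac{\|f\|_{\mathcal G}}{\sqrt n}+\|g-f\|_{1/2}\Big\}.$$

### 3.4 Additional Notation

An even function is a function of the line $\{x,-x\}$. Lines carry the metric

$$\rho(x,x')=\sqrt{1-(x^\top x')^2}=\|xx^\top-x'x'^\top\|_F/\sqrt2,$$

which satisfies $\rho\le\min_\pm\|x\pm x'\|\le\sqrt2\rho$. For even $h$, let $\|h\|_{1/2}$ be the least $\epsilon$ such that $|h(x)|\le\epsilon$ and $|h(x)-h(x')|\le\epsilon\sqrt{\rho(x,x')}$ everywhere.

Write $G_x=G(x,\cdot)$, so $\|G_x\|_{\mathcal G}=1/2$. If $|x^\top x'|=\cos\vartheta$, then

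$$\|G_x-G_{x'}\|_{\mathcal G}^2=\frac{1-\cos\vartheta}2+\frac{\vartheta\cos\vartheta}{\pi}\le\rho(x,x'),\qquad\text{and hence}\qquad\|f\|_{1/2}\le\|f\|_{\mathcal G}. \tag{3}$$

For a finite set $A$ of distinct lines, the Gram matrix $G_A$ is invertible by Lemma 4.2. Put $\langle y,y'\rangle_A=y^\top G_A^{-1}y'$. Then

$$\|y\|_A=\min\{\|f\|_{\mathcal G}:f|_A=y\}=\max\{\lambda^\top y:\lambda^\top G_A\lambda\le1\}. \tag{4}$$

For an even function $h$, $\|h\|_A$ is the norm of its vector of values on $A$.

## 4 Analysis of the Complexity Measure

**Theorem 4.1.** *Let $g$ be even and $L$-Lipschitz, and set $\omega_n(g)=\inf_{f\in\mathcal G}\{\|f\|_{\mathcal G}/\sqrt n+\|g-f\|_{1/2}\}$. Then*

$$c\,\omega_n(g)\le\sqrt{M_g(n)/n}\le C\Lambda\,\big(\omega_n(g)+1/n\big).$$

The bounds depend neither on the dimension nor on the smallest eigenvalue of $H^\infty$. Proofs for this section are in Appendix B.

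### 4.1 Proof Sketch of Theorem 4.1

Random partitions of the inputs give two estimates of the cost of fitting labels.

**Lemma 4.2.** *Let $A$ be a set of at most $n$ lines. Then $G_A$ is positive definite, and the following hold.*

*(a) If $y$ is supported on lines at distance at least $\delta\in(0,1]$ from all other lines of $A$, then $\|y\|_A^2\le C\delta^{-1}\log n\,\|y\|_2^2$.*

*(b) If $\|h\|_{1/2}\le\epsilon$ and $|h(x)-h(x')|\le\epsilon R\,\rho(x,x')$ with $R\ge2$, then $\|h\|_A\le C\epsilon\sqrt{n\log n\log R}$.*

Functions in $\mathcal G$ need not be Lipschitz, so we smooth them before applying (b). This yields the upper bound. The extra term $h_0$ is needed in Section 5.

**Lemma 4.3.** *Let $g=f+h+h_0$ be $L$-Lipschitz, with $f\in\mathcal G$ and $h,h_0$ even. For every set $A$ of at most $n$ lines,*

$$\|g\|_A\le\|f\|_{\mathcal G}+C\Lambda\sqrt n\Big(\|h\|_{1/2}+(nL)^3\|h_0\|_\infty+\frac1{nL}\Big).$$

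The lower bound comes from a greedy construction.

**Lemma 4.4.** *Let $g$ be even, let $\mathcal X$ be a set of lines, and let $N\ge2$ be an even integer. Suppose $\|g\|_A\le B$ whenever $A\subseteq\mathcal X$ and $|A|\le N$. Then some $f$ with $\|f\|_{\mathcal G}\le B$ satisfies $\|(g-f)|_{\mathcal X}\|_{1/2}\le B\sqrt{2/N}$.*

## 5 Analysis of the Test Loss

Our main theorem turns a dataset with a large complexity measure into a distribution with a large test loss.

**Theorem 5.1.** *Let $g:\mathbb S\to[-1,1]$ be $L$-Lipschitz. Let $x_1,\dots,x_n$ be any inputs with invertible $H^\infty$ whose span has codimension at least $25\log n$, and let $y_i=g(x_i)$. Then*

$$\mathrm{Err}_n(g)\ge c\,\min\left\{1,\ \frac{\sqrt{y^\top(H^\infty)^{-1}y}-1}{\sqrt n\,\log^4(nL)}\right\}.$$

**Corollary 5.2.** *If $d\ge2n$, then every $L$-Lipschitz $g$ with $\max|g|=1$ satisfies*

$$c\,\min\left\{1,\ \frac1{\log^4(nL)}\sqrt{\frac{M_g(n)}n}\right\}\le\mathrm{Err}_n(g)\le\min\left\{1,\sqrt{\frac{2M_g(n)}n}\right\}.$$

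So no analysis of this network can beat the dimension-free guarantee from (1) by more than logarithmic factors, even if it is tailored to a single Lipschitz target. Proofs for this section are in Appendix C.

### 5.1 Proof Sketch of Theorem 5.1

If the odd part of $g$ is not linear, six sample points already force a constant loss. Suppose then that $g(x)=\theta_*^\top x+g_0(x)$ with $g_0$ even.

Replacing an input $x$ by $-x$ affects neither $g_0$ nor $G$, but it negates every linear feature. By choosing orientations, we can make a linear feature imitate the expensive part of $g_0$. The next definition measures how well this works. Let $N$ be the largest even integer not exceeding $n/(16\log n)$.

**Definition 5.1.** A *core* consists of $k\le N$ unit vectors $x_1,\dots,x_k$ on distinct lines, together with a nonzero vector $u$ in their span. Let $A$ be the set of these lines and $\psi_i=u^\top x_i$. The *gain* of the core is

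$$\Gamma=\frac{|\langle g_0,\psi\rangle_A|}{\sqrt{\|u\|^2+\|\psi\|_A^2}}.$$

**Lemma 5.3.** *Let $g=\theta_*^\top x+g_0$ be Lipschitz. If a core has gain $\Gamma$ and its span $Y$ has codimension at least $25\log n$, then*

$$\mathrm{Err}_n(g)\ge c\min\{1,\Gamma/\sqrt{n\log n}\}.$$

*For this it is enough that $g$ be Lipschitz near the core points and near $Y^\perp\cap\mathbb S$. For Lipschitz $g$ and $d\ge25\log n$, the same bound holds with $\|\theta_*\|$ in place of $\Gamma$.*

The hard distribution has three parts. The *core* rewards the network for using the feature $u^\top x$. Antipodal *anchors* allow it to do so only by also moving in an unrelated direction $e$. The *probes* have a component along $e$ that is too small for training to undo this movement, but large enough for it to show in the test loss.

It remains to find a core whose gain accounts for nearly all of the complexity measure.

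**Lemma 5.4.** *Let $g_0$ be even and $L$-Lipschitz, and let $A_0$ be a set of at most $n$ lines. The span of $A_0$ contains a core with gain at least $c(\|g_0\|_{A_0}-1)/\Lambda^3$.*

Using Section 4, we pass to a smaller dataset with only $O(\Lambda)$ distance scales, in which deleting any point lowers the complexity noticeably. We then reverse the orientation of suitable points at a single scale.

## 6 The Limits of Provable Learning Using Two-Layer ReLU Networks

Theorem 6.1 of ADHLW gives $\sqrt{M_g(n)}\le3p|\alpha|$ for the target below. The correct exponent of $p$ is $1/4$. Proofs are in Appendix D.

**Theorem 6.1.** *Let $g(x)=\alpha(\beta^\top x)^p$ with $p\ge2$ even, $\|\beta\|=1$ and $|\alpha|\le1$. In every dimension,*

$$\sqrt{M_g(n)}\le C|\alpha|\,p^{1/4}\log(np).$$

*If $d\ge26\log n$, then*

$$c\min\Big\{1,\frac{|\alpha|\,p^{1/4}}{\sqrt{n\log n}}\Big\}\le\mathrm{Err}_n(g)\le\frac{C|\alpha|\,p^{1/4}\log(np)}{\sqrt n}.$$

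For $\alpha=1$ and small $\epsilon$, the dimension-free sample complexity is therefore $\tilde\Theta(\sqrt p/\epsilon^2)$. The triangle inequality extends the upper bound to sums, with the case $p=1$ supplied by (2).

**Corollary 6.2.** *If $g(x)=\sum_j\alpha_j(\beta_j^\top x)^{p_j}$ with $p_j\in\{1,2,4,6,\dots\}$, then*

$$\sqrt{M_g(n)}\le C\sum_jp_j^{1/4}\log(np_j)\,|\alpha_j|\,\|\beta_j\|^{p_j}.$$

In both examples below, $d\ge26\log n$.

**Example 6.1** (A tiny target that is not learned). Fix any $\alpha\in(0,1]$ and take an even $p\ge(n\log n)^2/\alpha^4$. Predicting zero has loss at most $\alpha$ under every distribution. Yet $\mathrm{Err}_n(g)\ge c$, although the labels are noiseless. Approximation in the uniform norm therefore cannot describe what the network learns.

**Example 6.2** (A sharp smoothness threshold). For $s>0$, let

$$g_s(x)=(2^s-1)\sum_{j\ge1}2^{-sj}(\beta^\top x)^{2^j},\qquad\|\beta\|=1.$$

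The condition of ADHLW holds for $s>1$, and the weight $p^{3/4}$ extends this to $s>3/4$. The true threshold is $1/4$. For $s>1/4$, Corollary 6.2 gives $\mathrm{Err}_n(g_s)=O_s(\log n/\sqrt n)$. For $s<1/4$, Appendix D shows that $\mathrm{Err}_n(g_s)\ge c$ however large $n$ is.

## 7 Conclusion

For distribution-free learning of Lipschitz targets in high dimension, the complexity measure of ADHLW is necessary as well as sufficient, up to logarithms. Polynomial improvements to their learning guarantees can come only from better estimates of that measure, and for monomials we have found the optimal exponent.

Our hard distributions depend on $n$ and use nearly antipodal inputs, so the argument relies on the absence of biases in the ADHLW architecture. We make no claim for networks with biases or for early stopping, and we have not optimized the logarithmic factors.

# Appendix

## A Background on Networks and Kernel Interpolants

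**Proof of Proposition 3.1(a).** Fix a small $\delta$. Since $H^\infty$ is almost surely invertible, there is $\lambda_0>0$ such that $\lambda_{\min}(H^\infty)\ge\lambda_0$ with probability at least $1-\delta$. Fix such a sample, and put $B^2=y^\top(H^\infty)^{-1}y$ and $\Delta=\mathrm{vec}(W(K)-W(0))$.

We use Theorem 3.1 of ADHLW (due to Du et al., 2019) and their Lemma 5.3. If $\eta=O(\lambda_0/n^2)$ and $m\ge\kappa^{-2}\mathrm{poly}(n,\lambda_0^{-1},\delta^{-1})$, then with probability $1-O(\delta)$, for all $K$:

- the training loss is at most $(1-\eta\lambda_0/2)^K\,O(n/\delta)$;
- every neuron has moved by at most $R=O(n/(\lambda_0\sqrt{m\delta}))$;
- $\|\Delta\|\le B+O(n\kappa/(\lambda_0\delta))+\mathrm{poly}(n,\lambda_0^{-1},\delta^{-1})\,m^{-1/4}\kappa^{-1/2}$.

Let $\phi(x)$ be the gradient of $f_W(x)$ at $W(0)$, so $\|\phi(x)\|\le1$. For fixed $x$,

$$|f_{W(K)}(x)-f_{W(0)}(x)-\phi(x)^\top\Delta|\le\frac R{\sqrt m}\,\#\{r:|w_r(0)^\top x|\le R\}.$$

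The right side has mean $O(R^2\sqrt m/\kappa)$, which tends to zero with growing $m$. Also $\mathbb Ef_{W(0)}(x)^2\le\kappa^2$.

Write $o(1)$ for terms that vanish in probability on the above event, as $m,K\to\infty$ and then $\kappa\to0$. With $Z=(\phi(x_1),\dots,\phi(x_n))$, we have $Z^\top\Delta=y+o(1)$ and $\phi(x)^\top\phi(x')=H(x,x')+o(1)$. Hence

$$\|\Delta-Z(H^\infty)^{-1}y\|^2\le B^2-2B^2+B^2+o(1).$$

So $f_{W(K)}(x)=\hat f_S(x)+o(1)$. The loss is bounded and Lipschitz, and $\delta$ was arbitrary. ∎

**Proof of Proposition 3.1(b).** The interpolant has zero training loss and lies in the fixed ball of radius $\sqrt{M_g(n)}$ in $\mathcal H$. Since $H(x,x)=1/2$, this ball has Rademacher complexity at most $\sqrt{M_g(n)/(2n)}$. Symmetrization and contraction bound the expected test loss by twice that amount (see Bartlett and Mendelson, 2002). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

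Fix $\lambda\in\mathbb R^A$, and write $\lambda(P)=\sum_{i\in P}\lambda_i$ for $P\subseteq A$. The matrix $\sum_i\lambda_ix_ix_i^\top$ has trace $\lambda(A)$ and rank at most $|A|$. Since $b_1=1/(2\pi)$,

$$\lambda(A)^2\le|A|\,\Big\|\sum_i\lambda_ix_ix_i^\top\Big\|_F^2\le2\pi|A|\,\lambda^\top G_A\lambda. \tag{5}$$

The map $x\mapsto xx^\top/\sqrt2$ embeds $(A,\rho)$ isometrically in a Euclidean space. Let affine hyperplanes of that space arrive as a motion-invariant Poisson process, normalized so that two points are separated at a rate equal to their distance. At time $s$ they cut $A$ into a partition $\mathcal P(s)$. These partitions are nested, and two lines share a cell with probability $e^{-s\rho}$.

Put $z=(x^\top x')^2$. The classical identity

$$e^{-s\sqrt{1-z}}=\frac s{2\sqrt\pi}\int_0^\infty v^{-3/2}e^{-s^2/(4v)}e^{-v(1-z)}\,dv$$

shows that for $l\ge1$ the coefficient of $z^l$ is at most

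$$\frac s{2\sqrt\pi\,l!}\int_0^\infty v^{l-3/2}e^{-v}\,dv=s\,\frac{(2l-3)!!}{(2l)!!}\le2\pi s\,b_l.$$

The constant coefficient is $e^{-s}$, and each $z^l$ is a positive semidefinite kernel. With (5), this gives for all $s\ge\log n$

$$\mathbb E\sum_{P\in\mathcal P(s)}\lambda(P)^2\le4\pi s\,\lambda^\top G_A\lambda. \tag{6}$$

*(a)* Take $s=\log(2n)/\delta$. A line at distance at least $\delta$ from all others forms its own cell with probability at least $1/2$. So the sum of $\lambda_i^2$ over such lines is at most $8\pi s\,\lambda^\top G_A\lambda$. For small $\delta$ this shows $G_A\succ0$. The claim follows from (4) and Cauchy–Schwarz.

*(b)* Assume $\lambda^\top G_A\lambda\le1$, and let $\mathcal P_j=\mathcal P(3\cdot2^j\log n)$ for $j\ge0$. For a pair at distance $\rho$, consider the first $j$ with $2^{-j}<\rho$. The pair shares a cell of $\mathcal P_j$ with probability at most $n^{-3}$. So with probability at least $3/4$, for all $j$, every cell of $\mathcal P_j$ has diameter at most $2^{-j}$.

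Let $\pi_j=\min\{1,R^22^{-j}\}$ and

$$Q=\sum_{j\ge0}2^{-j}\pi_j\sum_{P\in\mathcal P_j}\lambda(P)^2.$$

By (6), $\mathbb EQ\le C\log n\log R$. By Markov's inequality we can fix partitions that satisfy the diameter bounds and have $Q\le2C\log n\log R$.

Order $A$. Let $x_P$ be the first line in a cell $P$, and let $P^+$ be its parent cell. The cells are eventually singletons, so

$$\sum_i\lambda_ih(x_i)=\sum_{P\in\mathcal P_0}\lambda(P)h(x_P)+\sum_{j\ge1}\sum_{P\in\mathcal P_j}\lambda(P)\big(h(x_P)-h(x_{P^+})\big).$$

At most $n$ terms are nonzero, because a line that is first in its cell remains so at all later levels. A term at level $j$ has absolute value at most $2\epsilon\sqrt{2^{-j}\pi_j}\,|\lambda(P)|$. By Cauchy–Schwarz the sum is at most $2\epsilon\sqrt{nQ}$. Now apply (4). ∎

### B.2 Proof of Lemma 4.3

Restrict all functions to the unit sphere of the span of $A$, which has dimension at most $n$. This increases none of the norms. Let $\gamma=(nL)^{-4}$, let $Z$ be uniform in the unit ball of that span, and define

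$$\mathcal T\varphi(x)=\mathbb E\,\varphi\Big(\frac{x+\gamma Z}{\|x+\gamma Z\|}\Big).$$

This operator preserves evenness and has three further properties.

1. It is an average that commutes with orthogonal maps, so it multiplies each space of spherical harmonics by a scalar in $[-1,1]$. The norm of a dot-product kernel is diagonal in spherical harmonics. Hence $\|\mathcal Tf\|_{\mathcal G}\le\|f\|_{\mathcal G}$.
2. Normalization is 2-Lipschitz outside the ball of radius $1/2$. Hence $\|\mathcal Th\|_{1/2}\le2\|h\|_{1/2}$, the function $\mathcal Tg$ is $2L$-Lipschitz, and $\|g-\mathcal Tg\|_\infty\le2L\gamma$.
3. The laws of $x+\gamma Z$ and $x'+\gamma Z$ are within total variation distance $n\|x-x'\|/\gamma$. Hence $\mathcal T\varphi$ is $(2n\|\varphi\|_\infty/\gamma)$-Lipschitz.

An even function bounded by $a$ with Lipschitz constant $b$ has $\|\cdot\|_{1/2}\le\max\{a,2\sqrt{ab}\}$. Therefore

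$$\|g-\mathcal Tg\|_{1/2}\le\frac C{nL},\qquad\|\mathcal Th_0\|_{1/2}\le C(nL)^3\|h_0\|_\infty.$$

Let $\epsilon$ be the expression in parentheses in the lemma. The function $g-\mathcal Tf=(g-\mathcal Tg)+\mathcal Th+\mathcal Th_0$ has Hölder norm at most $C\epsilon$. Its Lipschitz constant is at most $3L+2n\epsilon/\gamma\le C\epsilon(nL)^5$. Lemma 4.2(b) gives $\|g-\mathcal Tf\|_A\le C\Lambda\sqrt n\,\epsilon$. Finally, $\|\mathcal Tf\|_A\le\|f\|_{\mathcal G}$. ∎

### B.3 Proof of Lemma 4.4

Put $\epsilon=B\sqrt{2/N}$ and $A_0=\emptyset$. Let $f_j$ be the interpolant of $g$ on $A_j$ of least $\mathcal G$-norm. If $g-f_j$ violates the desired bound, it does so at one line or one pair of lines of $\mathcal X$. Add these to form $A_{j+1}$.

The function $f_{j+1}-f_j$ equals $g-f_j$ on the violating lines, so its norm exceeds $\epsilon$ by (3). It vanishes on $A_j$ and is thus orthogonal to $f_j$. Hence $\|f_{j+1}\|_{\mathcal G}^2>\|f_j\|_{\mathcal G}^2+\epsilon^2$. After $N/2$ steps we would have at most $N$ lines and a norm exceeding $B$. So the process stops earlier. ∎

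### B.4 Perturbing the Inputs

**Lemma B.1.** *Work in either $\mathcal G$ or $\mathcal H$. Let $f$ be the least-norm interpolant of finitely many pairs $(x_i,y_i)$, where repeated and antipodal inputs are allowed. Suppose that, as $\varepsilon\to0$,*

$$x_i^\varepsilon=x_i+O(\varepsilon),\qquad y_i^\varepsilon=y_i+O(\varepsilon),\qquad\rho(x_i^\varepsilon,x_j^\varepsilon)=\Omega(\varepsilon)\quad(i\ne j).$$

*Then the least-norm interpolant $f^\varepsilon$ of the pairs $(x_i^\varepsilon,y_i^\varepsilon)$ converges to $f$ in norm, and hence uniformly.*

*Proof.* The function $f$ is a finite combination of kernel sections at the $x_i$, so it is Lipschitz. Let $\Pi_\varepsilon$ be the projection onto the span of the sections at the $x_i^\varepsilon$. These converge to the sections at the $x_i$, so $\Pi_\varepsilon f\to f$.

The function $f^\varepsilon-\Pi_\varepsilon f$ is the least-norm interpolant of the values $y_i^\varepsilon-f(x_i^\varepsilon)=O(\varepsilon)$. By Lemma 4.2(a) and $H\succeq G$, its squared norm is $O(\varepsilon^2/\varepsilon)$. ∎

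To *jitter* a list of inputs, replace each $x_i$ by the normalization of $x_i+\varepsilon Z_i$, where the $Z_i$ are independent and uniform in the unit ball. Almost surely no $Z_i\pm Z_j$ with $i\neq j$ is parallel to $x_i$, so the separation hypothesis of Lemma B.1 holds. Jittered inputs have a density. Dominated convergence therefore gives the following.

**Corollary B.2.** *Let $\mathcal D$ be any distribution whose samples can almost surely be interpolated in $\mathcal H$. If $g$ is Lipschitz near the support of $\mathcal D$, then $\mathrm{Err}_n(g)\ge\mathbb E\,L_{\mathcal D}(\hat f_S)$.*

### B.5 Proof of Theorem 4.1

If $A$ is the set of lines through $x_1,\dots,x_n$, then $y^\top(H^\infty)^{-1}y\le\|g\|_A^2$. The upper bound follows from Lemma 4.3 with $h_0=0$.

Conversely, let $|A|\le n/2$. Since $g$ is even, the least $\mathcal H$-norm of an interpolant on the points $\pm x$, $x\in A$, equals $\|g\|_A$. Repeat points to obtain $n$ inputs and jitter them. Lemma B.1 gives $\|g\|_A^2\le M_g(n)$. Now apply Lemma 4.4 to the set of all lines, with $N=2\lfloor n/4\rfloor$. ∎

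## C Proofs for Section 5

### C.1 Proof of Lemma 5.3

**The distribution.** Scale $u$ so that $\|u\|^2+\|\psi\|_A^2=1$. Then $|\langle g_0,\psi\rangle_A|=\Gamma$.

Let $q=\lceil24\log n\rceil$. Choose unit vectors $e,w$ and a $q$-dimensional subspace $Z$ such that $Y,e,w,Z$ are mutually orthogonal. Let $U$ be their joint span and put $v=e+u$.

Negating all core points negates $\psi$ and leaves $u$ and the lines unchanged. We may thus assume that $\langle g_0,\psi\rangle_A$ and $-\theta_*^\top v$ do not have opposite signs.

Let $a_1,\dots,a_r$ be an orthonormal basis of the part of $U$ orthogonal to $v$ and $w$, so $r\le k+q$. For a small $\varepsilon>0$, the *anchors* are

$$\pm w,\qquad\pm(w\cos\varepsilon+a_j\sin\varepsilon)\quad(j\le r).$$

They span $U\cap v^\perp$. A *probe* is a random point

$$\sqrt{1-\tau^2}\,z+\zeta\tau e,\qquad\tau=(n\log n)^{-1/2},$$

where $z$ is uniform on the unit sphere of $Z$ and $\zeta$ is an independent random sign. Let $\mathcal D$ output a probe with probability $1/2$, and otherwise a uniformly random point among the core points and anchors. Every sample can be interpolated, because the odd part of $g$ is linear.

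**A good event.** There are at most $3N+2q+2\le n/(4\log n)$ atoms. So all of them are sampled, except with probability at most $1/n$. Two independent probes have $|z^\top z'|>1/2$ with probability at most $2e^{-q/8}\le2n^{-3}$.

Let $\Omega$ be the event that all atoms are sampled and that $|z^\top z'|\le1/2$ for all pairs of sampled probes. Then $\Pr(\Omega)\ge1/2$. On $\Omega$, the set $P$ of probe lines is $1/2$-separated.

**The interpolant.** Work on $\Omega$, and write $\hat f_S=\theta^\top x+f$ with $f\in\mathcal G$. By minimality, $\theta\in U$. Both signs of each anchor are fitted, so $\theta-\theta_*$ is orthogonal to every anchor. Hence

$$\theta=\Pi_U\theta_*+\xi v$$

for a scalar $\xi$, where $\Pi_U$ is the projection onto $U$.

Let $\bar A$ be the set of sampled lines, and let $\chi$ list the values $v^\top x$ at the sample points. This is a well-defined vector on $\bar A$, because $v^\top x=0$ on the anchors, the only lines sampled in both orientations. Given $\xi$, the remaining constraints say that $f=g_0-\xi\chi$ on $\bar A$. So $\xi$ minimizes $4\|\Pi_U\theta_*+\xi v\|^2+\|g_0-\xi\chi\|_{\bar A}^2$, that is,

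$$\xi=\frac{\langle g_0,\chi\rangle_{\bar A}-4\theta_*^\top v}{4\|v\|^2+\|\chi\|_{\bar A}^2}.$$

Let $\varepsilon\to0$, keeping the probes and the indices of the sampled atoms fixed. By Lemma B.1 in $\mathcal G$, the inner products converge to those of the set in which all anchors are merged into $w$.

The Gram matrix of that set is block diagonal, since the core, $w$ and the probes lie in orthogonal subspaces. On these three blocks, $\chi$ equals $\psi$, $0$ and $\tau\zeta$, where $\zeta$ now denotes the vector of probe signs. Therefore

$$\xi\longrightarrow\frac{\langle g_0,\psi\rangle_A-4\theta_*^\top v+\tau\langle g_0,\zeta\rangle_P}{4+4\|u\|^2+\|\psi\|_A^2+\tau^2\|\zeta\|_P^2}. \tag{7}$$

By Lemma 4.2(a), $\tau^2\|\zeta\|_P^2\le C$, so the denominator is at most an absolute constant.

Negating all probes preserves their law, their lines and the event $\Omega$, and it negates the last term of the numerator. So with probability at least $1/4$, the event $\Omega$ holds and the numerator has absolute value at least $\Gamma+4|\theta_*^\top v|$. For a small enough fixed $\varepsilon$, it follows that with probability at least $1/5$, $\Omega$ holds and

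$$|\xi|\ge c\,(\Gamma+|\theta_*^\top v|).$$

**The test loss.** For every point $x$ in the support of the probes,

$$(\hat f_S-g)(x)-(\hat f_S-g)(-x)=2\xi\,v^\top x=\pm2\xi\tau.$$

So the error is at least $|\xi|\tau$ at one of $x$ and $-x$. The probe distribution is symmetric, and thus $L_{\mathcal D}(\hat f_S)\ge\frac14\min\{1,|\xi|\tau\}$. Corollary B.2 gives the first claim. The Lipschitz property was used only near the core, the anchors and the probes, and the last two lie in or arbitrarily near $Y^\perp$.

For the last claim, run the same argument with no core points, $Y=\{0\}$, $u=0$ and $v=e=\theta_*/\|\theta_*\|$. ∎

### C.2 Proof of Lemma 5.4

We work on the unit sphere of the span of $A_0$.

**Step 1: a smaller, separated dataset.** Let $\delta_0=(nL)^{-10}$ and let $\mathcal X$ be a maximal $\delta_0$-separated set of lines. It is finite. Put

$$\mathcal E_k=\max\{\|g_0\|_A^2:A\subseteq\mathcal X,\ |A|\le k\},\qquad B^2=\mathcal E_N.$$

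Take $f$ from Lemma 4.4. By McShane's extension theorem for the metric $\sqrt\rho$, followed by truncation, $(g_0-f)|_{\mathcal X}$ extends to an even function $h$ with $\|h\|_{1/2}\le B\sqrt{2/N}$.

The remainder $h_0=g_0-f-h$ vanishes on $\mathcal X$, and every line is within $\delta_0$ of $\mathcal X$. By (3), $\|h_0\|_\infty\le2(L+B)\sqrt{\delta_0}$. Lemma 4.3 now gives

$$\|g_0\|_{A_0}\le B+C\Lambda\sqrt n\Big(\frac B{\sqrt N}+\frac{1+B}{nL}\Big)\le C\Lambda^{3/2}B+1. \tag{8}$$

It remains to find a core with gain at least $cB/\Lambda^{3/2}$. We may assume $B>0$.

**Step 2: every point matters.** The increments of $\mathcal E_k$ up to $k=N$ sum to $B^2$. So some $k\le N$ satisfies

$$\mathcal E_k-\mathcal E_{k-1}\ge\mu:=\frac{B^2}{k(1+\log N)}.$$

Let $A=\{x_1,\dots,x_k\}$ attain $\mathcal E_k$, and let $\sum_i\alpha_iG_{x_i}$ be the least-norm interpolant of $g_0$ on $A$. Thus $\langle g_0,\psi\rangle_A=\alpha^\top\psi$ for every $\psi$.

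Let $\delta_i\in[\delta_0,1]$ be the distance from $x_i$ to the rest of $A$, with $\delta_1=1$ if $k=1$. Let $\sigma_i$ be the distance from $G_{x_i}$ to the span of the other sections. By (3), $\sigma_i^2\le\delta_i$. Deleting $x_i$ projects the interpolant onto that span, so

$$\mu\le\|g_0\|_A^2-\|g_0\|_{A\setminus\{x_i\}}^2=\alpha_i^2\sigma_i^2\le\alpha_i^2\delta_i.$$

The $\delta_i$ fall into $O(\Lambda)$ dyadic ranges. So there are $\delta\le1$ and a set $I$ of at least $ck/\Lambda$ indices on which $\delta_i\in[\delta,2\delta]$ and all $\alpha_i$ have the same sign. On $I$ we have $|\alpha_i|\ge\sqrt{\mu/(2\delta)}$.

**Step 3: choosing orientations.** Let $u$ be a standard Gaussian vector in the span of $A$. Set $\psi^0_i=|u^\top x_i|$, and obtain $\psi^1$ by negating the entries of $\psi^0$ in $I$. Either vector equals $(u^\top x_i)_i$ for a suitable orientation of the lines. By Step 2,

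$$\mathbb E\big[|\alpha^\top\psi^0|+|\alpha^\top\psi^1|\big]\ge2\sum_{i\in I}|\alpha_i|\,\mathbb E|u^\top x_i|\ge c\,|I|\sqrt{\mu/\delta}. \tag{9}$$

Next we bound the norms. With $t=x^\top x'$, a standard Gaussian integral gives

$$\mathbb E\,|u^\top x|\,|u^\top x'|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).$$

The function $1-\sqrt{1-t^2}$ has nonnegative Taylor coefficients, so

$$\mathbb E\,\psi^0(\psi^0)^\top\preceq\tfrac2\pi\mathbf 1\mathbf 1^\top+4G_A.$$

By (4) and (5), $\|\mathbf 1\|_A^2\le2\pi k$. Hence $\mathbb E\|\psi^0\|_A^2\le8k$.

Lemma 4.2(a) gives $\mathbb E\|\psi^0-\psi^1\|_A^2\le C|I|\log n/\delta$. Also $\mathbb E\|u\|^2\le k\le C\Lambda|I|$. Altogether,

$$\mathbb E\sqrt{\|u\|^2+\|\psi^0\|_A^2+\|\psi^1\|_A^2}\le C\sqrt{\Lambda|I|/\delta}. \tag{10}$$

Comparing (9) with (10), some $u\ne0$ and one of the two orientations have gain at least

$$c\sqrt{\mu|I|/\Lambda}\ge cB/\Lambda^{3/2}.$$

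Together with (8), this proves the lemma. ∎

### C.3 Proof of Theorem 5.1

Let $g_1(x)=(g(x)-g(-x))/2$ be the odd part of $g$.

**Case 1: $g_1(x)=\theta_*^\top x$.** Let $A_0$ be the set of lines through the given inputs. By the description of $\mathcal H$ and Lemma 5.4, their span contains a core whose gain $\Gamma$ satisfies

$$\sqrt{y^\top(H^\infty)^{-1}y}\le2\|\theta_*\|+\|g_0\|_{A_0}\le2\|\theta_*\|+C\Lambda^3\Gamma+1.$$

Apply Lemma 5.3 to the larger of $\Gamma$ and $\|\theta_*\|$, and use $\sqrt{\log n}\le\Lambda$.

**Case 2: $g_1$ is not linear.** The homogeneous extension of $g_1$ is then not additive. So there are linearly independent unit vectors $a_1,a_2$ and a unit vector $a_3=c_1a_1+c_2a_2$ with

$$g_1(a_3)\ne c_1g_1(a_1)+c_2g_1(a_2).$$

Take a unit vector $e$ orthogonal to $a_1$ and $a_2$. Let $\mathcal D$ spread half of its mass uniformly over $\mathbb S$, and half uniformly over the six points

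$$\pm a_1,\qquad\pm a_2,\qquad\pm(a_3\cos\varepsilon+e\sin\varepsilon).$$

These three directions are linearly independent, so samples can almost surely be interpolated.

With probability at least $1/2$, all six points are sampled. The linear part $\theta$ of $\hat f_S$ then agrees with $g_1$ on them. This determines $\theta^\top e$, and $|\theta^\top e|\to\infty$ as $\varepsilon\to0$.

For small $\varepsilon$, we thus have $|\theta^\top x|\ge2$ on at least half of the sphere. For each such $x$, one of $|\hat f_S(x)|$ and $|\hat f_S(-x)|$ is at least 2. Hence $L_{\mathcal D}(\hat f_S)\ge1/8$, and Corollary B.2 gives $\mathrm{Err}_n(g)\ge1/16$. ∎

### C.4 Proof of Corollary 5.2

When $d\ge2n$, any $n$ inputs satisfy the codimension condition, so we may take the supremum in Theorem 5.1. A dataset containing a point with $|g|=1$ has $y^\top(H^\infty)^{-1}y\ge1/H(x,x)=2$. Hence $\sqrt{M_g(n)}-1\ge\frac14\sqrt{M_g(n)}$, which gives the lower bound. The upper bound is Proposition 3.1(b). ∎

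## D Proofs for Section 6

### D.1 The Upper Bound in Theorem 6.1

By homogeneity of $M_g$, take $\alpha=1$. Write $l=p/2$, $z=(\beta^\top x)^2$ and $r=\lceil\log(np)\rceil+1$. The feature map $x\mapsto(\sqrt{b_j}\,x^{\otimes2j})_{j\geq1}$ of $G$ shows that

$$\Big\|\sum_{j\ge1}c_jz^j\Big\|_{\mathcal G}^2\le\sum_jc_j^2/b_j\le C\sum_jj^{3/2}c_j^2. \tag{11}$$

If $l<2r$, then $\|g\|_{\mathcal G}^2\le Cl^{3/2}\le Cr\sqrt l$ and we are done. Otherwise we spread the monomial over many degrees. Let $a=r/l\le1/2$ and define

$$\nu(z)=\frac a{1-(1-a)z},\qquad F(z)=1-(1-\nu(z))^r=\sum_{j\ge0}c_jz^j,\qquad f=z^lF(z).$$

**The norm of $f$.** On the complex unit circle, $|1-(1-a)z|^2=a^2+(1-a)|1-z|^2$. So there we have $|1-\nu|\le1$ and $|\nu|\le\sqrt2a/|1-z|$. It follows that $|F|\le\min\{2,r|\nu|\}$ and $|F'|\le r|\nu'|$. By Parseval's identity,

$$\sum_jc_j^2\le Cra,\qquad\sum_jj^2c_j^2\le r^2\sum_jj^2a^2(1-a)^{2j}\le Cr^2/a.$$

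Since $(l+j)^{3/2}\le2l^{3/2}+2j^2/\sqrt l$, inequality (11) gives $\|f\|_{\mathcal G}^2\le Cr^2\sqrt l$.

**The remainder.** We have $g-f=\varphi(z)$, where $\varphi(z)=z^l(1-\nu(z))^r$. On $[0,1]$,

$$0\le1-\nu\le\min\{1,(1-z)/a\},\qquad0\le\nu'\le1/a.$$

Using $z\le e^{-(1-z)}$ and maximizing over $1-z$,

$$|\varphi'(z)|\le\Big(l+\frac ra\Big)z^{l-1}\Big(\frac{1-z}a\Big)^{r-1}\le2l\Big(\frac{r-1}{e(l-1)a}\Big)^{r-1}\le p\,e^{-(r-1)}\le\frac1n.$$

Also $\varphi(0)=0$, and $z$ is $\sqrt2$-Lipschitz with respect to $\rho$. Lemma 4.2(b) gives $\|g-f\|_A\le C$ for every set $A$ of at most $n$ lines.

Hence $\sqrt{M_g(n)}\le Crl^{1/4}$. The bound on $\mathrm{Err}_n$ follows from Proposition 3.1(b). ∎

### D.2 The Lower Bounds in Theorem 6.1 and Example 6.2

Let $g$ be even, and let $x,x'$ be unit vectors with $t=x^\top x'\in[0,1)$. Consider the core with points $x,-x'$ and $u=(x+x')/(1+t)$. Then $\|u\|^2\le2$ and $\psi=(1,-1)$. This is an eigenvector of $G_A$, with eigenvalue

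$$\lambda=\tfrac12\|G_x-G_{x'}\|_{\mathcal G}^2\le\rho(x,x')/2\le\tfrac12.$$

Therefore

$$\Gamma\ge\frac{|g(x)-g(x')|/\lambda}{\sqrt{2+2/\lambda}}\ge\frac{|g(x)-g(x')|}{2\sqrt{\rho(x,x')}}. \tag{12}$$

The span has codimension $d-2\ge25\log n$, so Lemma 5.3 applies.

**Monomials.** Take $x=\beta$ and $(\beta^\top x')^2=1-1/p$. Then $\rho(x,x')=p^{-1/2}$ and $|g(x)-g(x')|\ge(1-e^{-1/2})|\alpha|$. So $\Gamma\ge c|\alpha|p^{1/4}$, which proves the lower bound in Theorem 6.1.

**The function $g_s$.** Let $p=2^j\ge4$. Take $x$ and $x'$ on a common quarter circle starting at $\beta$, with $(\beta^\top x)^2=1-1/p$ and $(\beta^\top x')^2=1-2/p$. Then $\rho(x,x')\le\sqrt{2/p}$.

Every term of $g_s$ is larger at $x$ than at $x'$. The term of degree $p$ alone contributes at least $(2^s-1)p^{-s}(1/2-1/e)$ to the difference. By (12),

$$\Gamma\ge c\,(2^s-1)\,p^{1/4-s},$$

which is unbounded in $j$ when $s<1/4$.

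The function $g_s$ is smooth away from $\pm\beta$. Since $\beta$ lies in the span $Y$ of the core and neither core point is $\pm\beta$, the local Lipschitz condition of Lemma 5.3 holds. Taking $j$ large gives $\mathrm{Err}_n(g_s)\ge c$. ∎
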